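\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fw}{\lambda^{\mathrm{fw}}}
\newcommand{\secYJ}{\textsc{SecureFedYJ}}

\title{One feature at a time: the limits of convex and efficient\\ Yeo-Johnson Gaussianization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Yeo-Johnson (YJ) transformation is usually fitted to each feature separately. Marchand et al.\ (2022) proved that this problem is convex and built a federated protocol on that fact. In this paper, we ask how far their result extends to the classical joint fit, which maximizes the multivariate Gaussian likelihood of all transformed features. We first classify the smooth families of invertible transformations whose negative profile log-likelihood is convex on every dataset. With two or more features, only families whose likelihood does not depend on the parameter remain. We then determine how well the joint YJ fit can be approximated. Suppose that $p$ features take more than two values, and that the correlation matrix has smallest eigenvalue at least $\alpha$ for every choice of parameters. The feature-wise fit is then within $\frac p2\log\frac1\alpha$ nats per sample of the joint optimum. We prove that, for every $\delta\in(0,1)$ and every sufficiently small constant $\alpha$, no polynomial-time algorithm guarantees $1-\delta$ times this bound, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard datasets consist of bounded counts and contain $O_\delta(p)$ additional binary features.
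\end{abstract}

\section{Introduction}

The Box-Cox \cite{boxcox} and Yeo-Johnson (YJ) \cite{yj} transformations bring a feature closer to a Gaussian by fitting one scalar parameter. Kouider and Chen \cite{kouider} showed that the Box-Cox negative log-likelihood is convex in this parameter, and Marchand et al.\ \cite{marchand} proved the same for YJ. Convexity is the basis of the protocol \secYJ\ of \cite{marchand}. It lets several data holders find the optimum from signs of derivatives alone, and these signs can be deduced from the output. Xu and Cormode \cite{xu} later improved the numerical stability of the centralized and federated fits. All of these methods treat one feature at a time.

\paragraph{Joint Gaussianization}
Gaussianized features are often passed to a multivariate method, such as principal component analysis. It is then natural to choose all the parameters together, by maximizing a multivariate Gaussian likelihood. This estimator goes back to Andrews, Gnanadesikan and Warner \cite{agw}, see also \cite{velilla}. It is available in standard software \cite{car} and is used in cosmology \cite{joachimi,schuhmann}. Degeneracies of its likelihood have been reported \cite{schuhmann}, and Hothorn \cite{hothorn} shows that the related nonparanormal likelihoods need not be convex. These observations leave two ways to improve on the feature-wise fit. Another family of transformations might have a convex joint likelihood, or an efficient algorithm might come close to the joint optimum without convexity.

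\paragraph{Problem and contributions}
We prove limits on both approaches. Our contributions are the following:
\begin{enumerate}
\item We classify the $C^2$ families of invertible transformations whose negative profile log-likelihood is convex on every dataset (Theorem~\ref{th:class}). For one feature, the log-derivative must be affine in the parameter, up to a rescaling. For two or more features, the likelihood must be constant in the parameter.
\item We show that the feature-wise fit has asymptotically the best worst-case guarantee among polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $p$ non-binary features and all correlation eigenvalues at least $\alpha$, it loses at most $\frac p2\log\frac1\alpha$ (Proposition~\ref{prop:upper}). Our main result is that the constant $\frac12$ cannot be lowered as $\alpha\to0$ (Theorem~\ref{th:hard}). The hard datasets also contain binary features.
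\item We show that difficulty starts at three values per feature. On binary features the feature-wise fit is jointly optimal, whereas on entries in $\{0,1,3\}$ it is NP-hard to decide whether the joint likelihood is infinite at some parameter (Proposition~\ref{prop:three}).
\end{enumerate}
To the best of our knowledge, no hardness result was previously known for the joint YJ or Box-Cox fit, even for exact optimization. Section~\ref{sec:appl} gives consequences for Federated Learning and for regression.

\section{Background}\label{sec:background}

\paragraph{The Yeo-Johnson transformation}
Logarithms are natural. With $\varphi(x)=\sgn(x)\log(1+|x|)$, the YJ transformation can be written as
\begin{equation}\label{eq:yj}
\Psi(\lambda,x)=\int_0^x e^{(\lambda-1)\varphi(s)}\,ds .
\end{equation}
For $x\ge0$ it equals $((1+x)^\lambda-1)/\lambda$, the Box-Cox transformation of $1+x$.

\paragraph{The joint likelihood}
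A dataset is a matrix $(x_{ij})$ with $n$ rows (samples) and $d$ non-constant columns (features). For $\lambda\in\R^d$, let $\Sigma(\lambda)$ and $C(\lambda)$ be the empirical covariance and correlation matrices of $(\Psi(\lambda_j,x_{ij}))$. Let $\bar\varphi_j=\frac1n\sum_i\varphi(x_{ij})$. After optimizing the Gaussian mean and covariance and dropping a constant, the negative log-likelihood per sample is
\[
J(\lambda)=\tfrac12\log\det\Sigma(\lambda)-\sum_{j=1}^d(\lambda_j-1)\bar\varphi_j .
\]
The corresponding objective for feature $j$ alone is $F_j(\lambda_j)=\frac12\log\Sigma_{jj}(\lambda)-(\lambda_j-1)\bar\varphi_j$, so that
\begin{equation}\label{eq:split}
J(\lambda)=\sum_{j=1}^dF_j(\lambda_j)+\tfrac12\log\det C(\lambda).
\end{equation}
Each $F_j$ is strictly convex \cite[Proposition 3.1]{marchand}. We call the vector $\fw$ of their minimizers the \emph{feature-wise fit}, and we call $J(\lambda)-\inf J$ the \emph{regret} of $\lambda$.

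\paragraph{Conditioning}
A dataset is \emph{$\alpha$-conditioned}, for $\alpha\in(0,1]$, if $C(\lambda)\succeq\alpha I$ for all $\lambda\in\R^d$. This excludes singular covariance matrices, at which $J=-\infty$. A feature is \emph{binary} if it takes exactly two values. Any increasing transformation acts on such a feature as an affine map. We write $p$ for the number of non-binary features, which are the only ones whose shape can change.

\paragraph{External results}
Besides Hall's theorem, our proofs use the two following results.
\begin{itemize}
\item \emph{H\aa stad's theorem} \cite{hastad}. Fix a prime $q$ and $\varepsilon>0$. Consider systems of linear equations modulo $q$, each equation having between one and three variables with nonzero coefficients. It is NP-hard to distinguish systems in which some assignment satisfies a fraction at least $1-\varepsilon$ of the equations from systems in which every assignment satisfies a fraction at most $1/q+\varepsilon$.
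\item \emph{The local fundamental theorem of projective geometry}, see \cite{shiffman}. Let $U\subseteq\R^d$ be open and connected, with $d\ge2$. A continuous injective map $U\to\R^d$ that sends collinear points to collinear points is the restriction of a projective transformation.
\end{itemize}

\section{The families with a convex likelihood}\label{sec:class}

In this section, we replace YJ by a general family of transformations, which may mix the features. Let $\Omega\subseteq\R^d$ be open and connected, and let $\Theta\subseteq\R^k$ be open and convex. A \emph{family} is a $C^2$ map $(\theta,x)\mapsto T_\theta(x)$ from $\Theta\times\Omega$ to $\R^d$ such that each $T_\theta$ is injective and has a positive Jacobian determinant. Let $\ell_\theta(x)=\log\det DT_\theta(x)$. For samples $x_1,\dots,x_n\in\Omega$, possibly repeated, the objective becomes
\[
J_T(\theta)=\tfrac12\log\det\Cov\big(T_\theta(x_1),\dots,T_\theta(x_n)\big)-\frac1n\sum_{i=1}^n\ell_\theta(x_i).
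\]
We say that the family is \emph{always convex} if, for every choice of samples, $J_T$ is convex on every segment of $\Theta$ on which it is finite.

\begin{theorem}\label{th:class}
Let $T$ be a family in the above sense.
\begin{enumerate}
\item[(i)] If $d=1$, then $T$ is always convex if and only if $\ell_\theta(x)=a(x)+\langle\theta,g(x)\rangle+b(\theta)$ for some continuous functions $a$, $g$ and $b$.
\item[(ii)] If $d\ge2$, then $T$ is always convex if and only if $T_\theta\circ T_{\theta'}^{-1}$ is affine for all $\theta,\theta'$. In that case $J_T$ does not depend on $\theta$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:class}. By \eqref{eq:yj}, YJ is the case $g=\varphi$ of (i). The families in (i) are those used by Ramsay \cite{ramsay} for monotone smoothing, and their convexity follows from closure properties of log-convex functions, as in \cite{marchand}. The main content of the theorem is that there are no other examples. In particular, no smooth reparametrization makes the joint YJ likelihood convex on all datasets.

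\section{Approximating the joint Yeo-Johnson fit}\label{sec:hard}

We now return to YJ and allow arbitrary algorithms.

\paragraph{Regret of the feature-wise fit}
Ignoring the last term of \eqref{eq:split} gives the following elementary guarantee.

\begin{proposition}\label{prop:upper}
On an $\alpha$-conditioned dataset with $p$ non-binary features, the regret of $\fw$ is at most $\frac p2\log\frac1\alpha$.
\end{proposition}

\begin{proof}
The block $C_0$ of $C(\lambda)$ indexed by the binary features does not depend on $\lambda$. Its $p\times p$ Schur complement $S(\lambda)$ satisfies $S(\lambda)\succeq\alpha I$ and has diagonal entries at most $1$. Hence $\alpha^p\le\det S(\lambda)\le1$. Since $\det C=\det C_0\det S$, the last term of \eqref{eq:split} varies by at most $\frac p2\log\frac1\alpha$. The remaining terms are minimized by $\fw$.
\end{proof}

For integer entries in a fixed range, this guarantee is attained in polynomial time up to an arbitrarily small additive constant (Appendix~\ref{app:time}).

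\paragraph{A matching lower bound}
The feature-wise fit makes no use of the dependence between features. Our main result shows that no efficient use of this dependence improves the leading term of its guarantee.

\begin{theorem}\label{th:hard}
For every $\delta\in(0,1)$ there are $\alpha_0\in(0,1)$ and an integer $M$ such that the following holds for each fixed $\alpha\in(0,\alpha_0]$. Consider $\alpha$-conditioned datasets with entries in $\{0,\dots,M\}$, with $p$ non-binary features and at most $Mp$ features in total. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns on every such dataset, with probability at least $2/3$, a rational vector $\lambda$ with
\[
J(\lambda)-\inf J\le(1-\delta)\,\frac p2\log\frac1\alpha .
\]
\end{theorem}

The proof, given in Appendix~\ref{app:hard}, has two steps. The first concerns the problem of picking one vector from each of $p$ lists so as to minimize the rank. Several forms of rank minimization are known to be hard \cite{buss,hardt}. To reach the constant $\frac12$, we need a gap that covers almost the whole range, namely rank at most $\eta p$ against rank at least $(1-\eta)p$, on sparse vectors with bounded entries. We derive it from H\aa stad's theorem by random sparsification, a technique that we borrow from Trevisan \cite{trevisan} and from Dinitz, Kortsarz and Raz \cite{dkr}. The soundness $1/q$ of H\aa stad's theorem exactly offsets the $q$ possible values of a variable in our union bound.

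The second step turns each list into a feature, whose parameter selects the $a$-th vector when $2^{\lambda_j}=a$. Binary features absorb the unwanted components of the transformed columns. Each unit of rank then adds about $\frac12\log\frac1\alpha$ to $J$, and parameters that select no vector gain only a lower-order amount.

\paragraph{Three values per feature}
If all features are binary, then $C(\lambda)$ is constant and $\fw$ minimizes $J$. The range $M$ in Theorem~\ref{th:hard} is large, but without the conditioning assumption one more value already makes the problem hard, under a deterministic reduction.

\begin{proposition}\label{prop:three}
Given a dataset with entries in $\{0,1,3\}$, it is NP-hard to decide whether $J(\lambda)=-\infty$ for some $\lambda\in\R^d$.
\end{proposition}

The proof is given in Appendix~\ref{app:three}. It encodes Boolean choices in the signs of a kernel vector, in the spirit of the hardness of robust nonsingularity \cite{poljak}.

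\section{Applications}\label{sec:appl}

The lower bounds in this section assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and a sufficiently small constant $\alpha$.

\paragraph{Federated Learning}
\secYJ\ computes $\fw$ up to numerical error. Any protocol that runs in polynomial time can be simulated on the pooled data. Theorem~\ref{th:hard} therefore shows that no such protocol has a better leading constant in its worst-case regret, even if it gives up privacy and exchanges all the samples.

\paragraph{Box-Cox and regression}
The hard datasets are non-negative. Adding $1$ to their entries thus gives the same lower bound for the joint Box-Cox fit of \cite{agw}. One may also treat the binary features as regressors, and the other $p$ features as responses, in a multivariate linear model with an intercept. The residual covariance is a Schur complement of $\Sigma(\lambda)$, so the objective of this model differs from $J$ only by terms that do not involve the parameters of the responses. Proposition~\ref{prop:upper} and Theorem~\ref{th:hard} hence apply to this model, in which $p$ is simply the number of transformed variables.

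\paragraph{Counting all features}
Take $\delta=1/2$ and use $d\le Mp$. In terms of the total number of features, the best regret that can be guaranteed in polynomial time on these datasets is $\Theta(d\log\frac1\alpha)$.

\section{Conclusion}

\paragraph{Summary of our contributions}
The convexity theorem of \cite{marchand} extends exactly to the smooth one-dimensional families whose log-derivative is affine in the parameter up to rescaling, and to no non-trivial smooth family in higher dimension. For the joint YJ likelihood, solving the convex problems separately gives regret at most $\frac p2\log\frac1\alpha$. As $\alpha\to0$, this is optimal among polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\paragraph{Limitations and future work}
The constant $\frac12$ is sharp when $p$ counts the non-binary features and binary features are allowed. We do not know the best constant for datasets without binary features. The reduction behind Theorem~\ref{th:hard} is randomized, its constants are large, and it says nothing about weakly correlated data, where $\alpha$ is close to $1$. Finally, our results concern the worst case. They do not prevent local optimization of $J$ from being useful on typical data.

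\appendix

\section{Computing the feature-wise fit}\label{app:time}

Let $x_-<x_+$ be the extreme values of feature $j$. Then
\[
\Sigma_{jj}(\lambda)\ge n^{-2}\Big(\int_{x_-}^{x_+}e^{(\lambda_j-1)\varphi(s)}ds\Big)^2 .
\]
Restrict the integral to the interval of length $(x_+-x_-)/(1+|\lambda_j-1|)$ adjacent to $x_+$ if $\lambda_j\ge1$, and to $x_-$ otherwise. Since $\varphi$ is increasing and $1$-Lipschitz, we obtain
\[
F_j(\lambda_j)\ge|\lambda_j-1|\,\frac{\varphi(x_+)-\varphi(x_-)}n-\log\big(n(1+|\lambda_j-1|)\big)-c,
\]
where $c$ depends only on $x_\pm$. Hence $F_j$ has a minimizer. For integer entries in a fixed range, comparison with $F_j(1)=O(1)$ shows that this minimizer is polynomially bounded in $n$. Moreover $|F_j'|\le2\max_i|\varphi(x_{ij})|$, by \eqref{eq:yj} and the expression of the variance as a sum of squared differences. Even a grid search therefore minimizes $F_j$ to any inverse polynomial accuracy in polynomial time.

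\section{Proof of Theorem~\ref{th:class}}\label{app:class}

We start with a lemma on datasets supported on $d+1$ points. For $x_0,\dots,x_d\in\Omega$, let $\Delta(\theta)$ be the determinant of the matrix with rows $(1,T_\theta(x_i))$.

\begin{lemma}\label{lem:simplex}
If $T$ is always convex, then $\Delta$ vanishes either everywhere or nowhere on $\Theta$. In the second case, $\Gamma(\theta)=\log|\Delta(\theta)|-\ell_\theta(x_0)$ is convex.
\end{lemma}

\begin{proof}
Repeat the points with positive rational frequencies $w_0,\dots,w_d$. The determinant of the covariance equals that of the second moment matrix of $(1,T_\theta(x))$, which is $\Delta(\theta)^2\prod_iw_i$. Up to a constant,
\[
J_T(\theta)=\log|\Delta(\theta)|-\sum_iw_i\,\ell_\theta(x_i).
\]
Suppose that $\Delta$ takes both zero and nonzero values, and follow a segment from a nonzero value to the first zero. On this half-open segment $J_T$ is finite, convex and tends to $-\infty$. This is impossible, since a convex function on a bounded interval is bounded below. If $\Delta$ never vanishes, let $w_0\to1$ in the display. A pointwise limit of convex functions is convex.
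\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
(i) Suppose that $T$ is always convex. As $x_1\to x_0$, a Taylor expansion gives
\[
\Gamma(\theta)-\log|x_1-x_0|=\tfrac12(x_1-x_0)\,\partial_x\ell_\theta(x_0)+o(|x_1-x_0|).
\]
Divide by $|x_1-x_0|$ and take the limit from each side. By Lemma~\ref{lem:simplex}, both $\partial_x\ell_\theta(x_0)$ and its opposite are convex in $\theta$. So $\partial_x\ell_\theta(x_0)$ is affine in $\theta$, with coefficients continuous in $x_0$. Integrating in $x_0$ gives the stated form.

Conversely, if $\ell_\theta$ has this form, then $b(\theta)$ cancels in $J_T$. Up to an affine function of $\theta$,
\[
J_T(\theta)=\tfrac12\log\sum_{i,i':\,x_i<x_{i'}}\Big(\int_{x_i}^{x_{i'}}e^{a(s)+\langle\theta,g(s)\rangle}ds\Big)^2 .
\]
This is convex because integrals, products and sums of log-convex functions are log-convex.

(ii) Composing $T_\theta$ with an invertible affine map does not change $J_T$, which proves sufficiency. Suppose now that $T$ is always convex. Fix $\theta_0$, and let $f_\theta=T_\theta\circ T_{\theta_0}^{-1}$ on the open connected set $U=T_{\theta_0}(\Omega)$. By Lemma~\ref{lem:simplex}, $f_\theta$ preserves affine dependence of $d+1$ points. It also preserves collinearity: if three collinear points had non-collinear images, we could complete these images to $d+1$ affinely independent points of the open set $f_\theta(U)$.

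Hence $f_\theta$ is projective. That is, $(1,f_\theta(y))=P_\theta(1,y)/m_\theta(y)$ for an invertible matrix $P_\theta$ and an affine function $m_\theta$ with no zero on $U$. Normalize by $m_\theta(y_*)=1$ at a fixed $y_*\in U$. Then $m_\theta>0$ on $U$ and $m_{\theta_0}=1$. For affinely independent points $y_i=T_{\theta_0}(x_i)$, we have
\[
\Delta(\theta)=\frac{\Delta(\theta_0)\det P_\theta}{\prod_{i=0}^dm_\theta(y_i)},\qquad
\det Df_\theta(y_0)=\frac{\det P_\theta}{m_\theta(y_0)^{d+1}} .
\]
So $\Gamma(\theta)=\sum_{i=1}^d\log\big(m_\theta(y_0)/m_\theta(y_i)\big)$ up to a term that does not depend on $\theta$. Letting $y_1,\dots,y_d$ tend to a common point $y$ shows that $\log(m_\theta(y_0)/m_\theta(y))$ is convex in $\theta$. Exchanging $y_0$ and $y$ shows that it is affine.

With $y_0=y_*$, we find that $\log m_\theta(y)$ is affine in $\theta$ and vanishes at $\theta_0$. Therefore $m_\theta=m_{(\theta+\theta_0)/2}^2$ on $U$. The square of an affine function of $y$ is affine only if it is constant. Thus $m_\theta=1$, and $f_\theta$ is affine.
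\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

A \emph{selection instance} consists of $p$ lists $(y_{j,1},\dots,y_{j,Q})$ of vectors in $\mathbb Z^N$. For a labeling $a\in\{1,\dots,Q\}^p$, let $Y_a$ be the $N\times p$ matrix with columns $y_{j,a_j}$. A list \emph{touches} a coordinate if one of its vectors is nonzero there. The instance is \emph{$B$-bounded} if $Q\le B$, all entries have absolute value at most $B$, each list touches at most $B$ coordinates, and each coordinate is touched by at most $B$ lists. We discard untouched coordinates, so that $N\le Bp$.

\subsection{A gap for the rank}

\begin{lemma}\label{lem:rank}
For every $\eta\in(0,1/2)$ there are a constant $B$ and a randomized polynomial-time reduction from \textup{3SAT} to $B$-bounded selection instances such that, with probability at least $0.9$:
\begin{itemize}
\item if the formula is satisfiable, then $\rank Y_a\le\eta p$ for some $a$;
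\item otherwise, $\rank Y_a\ge(1-\eta)p$ for every $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\lceil7/\eta\rceil$. We will choose a large integer $\ell$, then a large prime $q$, then a large integer $G$, all depending only on $\eta$. Apply H\aa stad's theorem with $\varepsilon=\min\{1/q,1/(10D)\}$. Let $m$ be the number of equations, and set $p=Dm$ and $Q=q^2$.

\emph{Construction.} Replace each variable that occurs in $k$ equations by $k$ \emph{clones}. There are at most $3m$ clones. A \emph{draw} is a uniformly random equation in which each variable is replaced by one of its clones, uniformly and independently. A given clone appears in a draw with probability $1/m$. Make $p$ independent draws.

Split the occurrences of each clone in these draws into \emph{groups} of size $D$, with at most one smaller group per clone. There are at most $3m+3p/D=6m$ groups. The coordinates are the pairs (group, residue modulo $q$). Give each occurrence an independent uniform \emph{weight} in $\{1,\dots,G\}$.

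Number the solutions of the $j$-th draw from $1$ to $Q$, with repetitions if there are fewer than $Q$. The vector $y_{j,a}$ has one nonzero entry for each occurrence in this draw. This entry is the weight of the occurrence, placed at the coordinate formed by its group and by its value in solution $a$. The instance is $B$-bounded with $B=\max\{Q,3q,D,G\}$.

\emph{Satisfiable case.} Take an assignment that satisfies a fraction at least $1-\varepsilon$ of the equations, and copy it to the clones. It violates at most $\varepsilon p\le m/10$ draws in expectation, and so at most $m$ draws with probability at least $0.9$. Label each satisfied draw by the solution that the assignment induces. These columns use only one coordinate per group. Thus $\rank Y_a\le6m+m\le\eta p$.

\emph{Unsatisfiable case.} A fixed assignment to the clones satisfies a draw with probability at most $2/q$. Indeed, this probability is the expected fraction of equations satisfied when each variable takes the value of a random one of its clones.

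A \emph{literal} is a pair (clone, residue). A set $\Lambda$ of literals \emph{covers} a draw if it contains all the literals of some solution of that draw. It is \emph{light} if it has at most $\ell$ literals per clone. Give each clone a uniformly random value among its literals in a light set $\Lambda$, or any value if it has none. Each covered draw is then satisfied with probability at least $\ell^{-3}$. Hence a fixed light set covers a draw with probability at most $2\ell^3/q$. Consider the following events:
\begin{itemize}
\item[(a)] every set of at most $p/\ell$ clones meets fewer than $m$ draws;
\item[(b)] every light set $\Lambda$ covers fewer than $|\Lambda|+m$ draws.
\end{itemize}
By a union bound over sets of clones and sets of draws, (a) fails with probability at most $2^{3m}2^p(D/\ell)^m$. There are at most $(3mq)^s/s!$ sets of $s$ literals, so (b) fails with probability at most
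\[
\sum_{s=0}^{p-m}\frac{(3mq)^s}{s!}\,2^p\Big(\frac{2\ell^3}q\Big)^{s+m}\le e^{3m}(4\ell^3)^p\,q^{-m}.
\]
As $p=Dm$, we can choose $\ell$ and then $q$ so that both bounds are at most $30^{-m}$. Fix draws that satisfy (a) and (b). The weights remain independent and uniform.

Fix a labeling $a$ and a set $S$ of draws, and let $\Lambda$ be the set of literals in the solutions that $a$ selects on $S$. We claim that $|\Lambda|\ge|S|-2m$. This is clear if $|\Lambda|>p$. Otherwise, at most $p/\ell$ clones have more than $\ell$ literals in $\Lambda$, and by (a) they meet fewer than $m$ draws. The other draws in $S$ are covered by a light subset of $\Lambda$, so by (b) there are fewer than $|\Lambda|+m$ of them. This proves the claim.

Distinct literals give distinct coordinates. Hence every set $S$ of columns of $Y_a$ has nonzero entries in at least $|S|-2m$ rows. By the defect form of Hall's theorem, $Y_a$ has a square submatrix of order $p-2m$ whose diagonal, after reordering, consists of weights. We can choose it without looking at the values of the weights.

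Condition on the off-diagonal entries of this submatrix, and reveal its diagonal entries in order. At step $i$, take a largest nonsingular submatrix of the leading block of order $i-1$, possibly empty, and add row $i$ and column $i$ to it. The resulting determinant is a non-constant affine function of the $i$-th diagonal entry. The rank of the leading block therefore increases, except with conditional probability at most $1/G$. The probability that at least $m$ steps fail is at most $2^pG^{-m}$. Choose $G$ so that $Q^p2^pG^{-m}\le30^{-m}$, and take a union bound over labelings. With total probability at least $0.9$, every labeling satisfies $\rank Y_a\ge p-3m\ge(1-\eta)p$.
\end{proof}

\subsection{Encoding linear forms in a dataset}\label{app:gadget}

Our datasets have entries $x_{ij}=2^{e_{ij}+1}-1$, with integer \emph{exponents} $e_{ij}\ge-1$. Exponents that we do not specify are $0$. Let $h_e(\lambda)=(2^{e\lambda}-1)/\lambda$, extended by continuity at $\lambda=0$. Then $h_0=0$, $h_1>0$ and, with $t=2^\lambda$,
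\begin{equation}\label{eq:h}
h_e=(1+t+\dots+t^{e-1})\,h_1\quad(e\ge1),\qquad h_{-1}=-h_1/t .
\end{equation}
Let $H$ be the matrix $(h_{e_{ij}}(\lambda_j))$, and let $\bar e_j=\frac1n\sum_ie_{ij}$. We have
\[
\Psi(\lambda_j,x_{ij})=\Psi(\lambda_j,1)+2^{\lambda_j}H_{ij},\qquad\bar\varphi_j=(1+\bar e_j)\log2 .
\]
Thus $C(\lambda)$ is the correlation matrix of the columns of $H$ and, up to a term that does not depend on $\lambda$,
\begin{equation}\label{eq:JH}
J(\lambda)=\tfrac12\log\det\Cov(H)-\sum_{j=1}^d\lambda_j\bar e_j\log2 .
\end{equation}

There will be \emph{main} features, and \emph{auxiliary} features whose exponents are all $0$ or $1$. Let $\tilde H$ be $H$ with each auxiliary column $j$ divided by $h_1(\lambda_j)$, so that these columns have entries $0$ and $1$. We view a row of $\tilde H$ as a linear form in coefficients $\beta$ for the main features and $z$ for the auxiliary ones.

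Consider a form $L(\beta)=\sum_{s=1}^k\epsilon_s\tau_s$, where $\epsilon_s=\pm1$ and each term is $\tau_s=h_{e_s}(\lambda_{j_s})\beta_{j_s}$. Its \emph{gadget} consists of $k+1$ new auxiliary features, with coefficients $z_0,\dots,z_k$, and of the $k+2$ rows
\[
\rho_s=\tau_s+z_s\quad(1\le s\le k),\qquad
\rho_+=z_0+\sum_{s:\,\epsilon_s=1}z_s,\qquad
\rho_-=z_0+\sum_{s:\,\epsilon_s=-1}z_s .
\]
The exponents in these rows do not depend on $\lambda$. The gadget has two properties:
\begin{itemize}
\item[(G1)] For all $z$, we have $\sum_s\epsilon_s\rho_s-\rho_++\rho_-=L$. So the squares of the rows sum to at least $L^2/(k+2)$.
\item[(G2)] The rows $\rho_1,\dots,\rho_k,\rho_+$ all vanish exactly when $z_s=-\tau_s$ for $s\ge1$ and $z_0=\sum_{\epsilon_s=1}\tau_s$. In that case $\rho_-=L$.
\end{itemize}

\subsection{From the rank to the likelihood}

\begin{lemma}\label{lem:embed}
For every $B$ there is an integer $c_B$ with the following property. From a $B$-bounded selection instance and an integer $W\ge16$, one can build in time polynomial in $p$ and $W$ a $1/(c_BW)$-conditioned dataset with entries in $\{0,\dots,c_B\}$, with $p$ non-binary features and at most $c_Bp$ features in total. Moreover, there are a real number $J_0$ and a polynomial-time map from rational vectors $\lambda$ to labelings $a(\lambda)$ such that
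\begin{align}
\inf J&\le J_0+\tfrac12\big(\min_a\rank Y_a\big)\log W+c_Bp,\label{eq:yes}\\
J(\lambda)&\ge J_0+\tfrac12\big(\rank Y_{a(\lambda)}\big)\log W-c_Bp\log\log W .\label{eq:no}
\end{align}
\end{lemma}

\begin{proof}
Below, $c$ denotes a positive constant that depends only on $B$ and may change between occurrences. We write $t_j=2^{\lambda_j}$.

\emph{Construction.} There is one main feature for each list $j=1,\dots,p$. For each coordinate $r$, let $\pi_{jr}$ be the polynomial of degree less than $Q$ with $\pi_{jr}(a)=Q!\,(y_{j,a})_r$ for $a=1,\dots,Q$. By Lagrange's formula, its coefficients are integers bounded by $c$. Let $\omega(t)=\prod_{a=1}^Q(t-a)$, and define
\[
L_r(\beta)=\sum_j\pi_{jr}(t_j)h_1(\lambda_j)\beta_j,\qquad
L'_j(\beta)=\omega(t_j)h_1(\lambda_j)\beta_j,\qquad
R(\beta)=\sum_rL_r^2+\sum_jL_j'^2 .
\]
The polynomials $1+t+\dots+t^{e-1}$ for $1\le e\le Q+1$ form a $\mathbb Z$-basis of the integer polynomials of degree at most $Q$. By \eqref{eq:h}, each $L_r$ and each $L'_j$ is therefore a sum of at most $c$ terms $\pm h_e(\lambda_j)\beta_j$. Each $\beta_j$ occurs in at most $c$ terms overall. The dataset has the following rows:
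\begin{enumerate}
\item The rows of one gadget for each of these forms, each row repeated $W$ times.
\item \emph{Private rows}, which have a single nonzero exponent. There is one for each main feature and each exponent in $\{-1,1,2,\dots,Q+1\}$, and one with exponent $1$ for each auxiliary feature.
\item Rows with all exponents $0$, added until they make up at least half of the rows and $|\bar e_j|\le1/W$ for all $j$.
\end{enumerate}
We get $d\le cp$ and $n\le c(Wp+W^2)$, and all entries are below $2^{Q+2}$. The non-binary features are exactly the main ones.

\emph{Conditioning.} At least half of the rows of $H$ are zero, so the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:center}
\tfrac12H^\top H\preceq n\Cov(H)\preceq H^\top H .
\end{equation}
Let $\nu_j>0$ be the sum of the squares of column $j$ of $H$ over the private rows. Then $H^\top H\succeq\diag(\nu_j)$. Column $j$ has at most $cW$ nonzero entries, each with square at most $\nu_j$, so $(H^\top H)_{jj}\le cW\nu_j$. With \eqref{eq:center}, this gives $C(\lambda)\succeq I/(cW)$ for all $\lambda$.

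\emph{Eliminating the auxiliary features.} The auxiliary block of $\tilde H^\top\tilde H$ is positive definite and does not depend on $\lambda$. Its Schur complement $K$ is given by $\beta^\top K\beta=\min_z\|\tilde H(\beta,z)\|^2$. The private rows contribute $\|z\|^2+\sum_{j\le p}\nu_j\beta_j^2$ to this squared norm. The choice of $z$ in (G2) satisfies $\|z\|^2\le c\sum_{j\le p}\nu_j\beta_j^2$. Using (G1) for the lower bound and (G2) for the upper bound, we find
\begin{equation}\label{eq:K}
\frac1c\Big(WR(\beta)+\sum_{j\le p}\nu_j\beta_j^2\Big)\le\beta^\top K\beta\le c\Big(WR(\beta)+\sum_{j\le p}\nu_j\beta_j^2\Big).
\end{equation}
For an auxiliary feature $j$, the function $\log h_1(\lambda_j)-\lambda_j\bar e_j\log2$ attains its minimum, because $0<\bar e_j<1$. Let $f_j(\lambda_j)\ge0$ be its excess over that minimum. By \eqref{eq:JH} and \eqref{eq:center}, there is a number $J_0$ such that for all $\lambda$,
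\begin{equation}\label{eq:JK}
\Big|J(\lambda)-J_0-\sum_{j>p}f_j(\lambda_j)-\tfrac12\log\det K+\sum_{j\le p}\lambda_j\bar e_j\log2\Big|\le cp .
\end{equation}

\emph{Proof of \eqref{eq:yes}.} Let $E=\diag(h_1(\lambda_j))_{j\le p}$. Given a labeling $a$, set $\lambda_j=\log_2a_j$ for $j\le p$, and choose the other parameters so that $f_j=0$. Then $R(\beta)=(Q!)^2\|Y_aE\beta\|^2$. This quadratic form has rank equal to $\rank Y_a$ and eigenvalues at most $c$. Also $\nu_j\le c$ and $|\lambda_j|\le c$ for $j\le p$. So \eqref{eq:K} gives $\det K\le c^pW^{\rank Y_a}$, and \eqref{eq:yes} follows from \eqref{eq:JK}.

\emph{Rounding.} Now let $\lambda$ be any rational vector. Set $a_j=1$ if $\lambda_j\le0$, and $a_j=Q$ if $\lambda_j\ge Q$. Otherwise, compute $t_j$ to within $1/6$ and let $a_j$ be a label nearest to the result. This defines $a=a(\lambda)$. In all cases, $t_j$ is at distance at least $1/3$ from every label other than $a_j$.

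The rational function $(\pi_{jr}(t)-\pi_{jr}(a_j))/\omega(t)$ tends to $0$ at infinity, and its poles lie among those other labels. Hence
\[
|\pi_{jr}(t_j)-\pi_{jr}(a_j)|\le c\,|\omega(t_j)| .
\]
It follows that $Q!\,|(Y_aE\beta)_r|\le|L_r|+c\sum_j|L'_j|$, where the sum is over the lists that touch $r$. Squaring, summing over $r$ and using $B$-boundedness gives $\|Y_aE\beta\|^2\le cR(\beta)$. By \eqref{eq:K},
\[
cK\succeq W\,EY_a^\top Y_aE+\diag(\nu_j)_{j\le p}.
\]

\emph{Proof of \eqref{eq:no}.} The determinant of the last matrix is
\[
\sum_{S'\subseteq\{1,\dots,p\}}\det\big((Y_a^\top Y_a)_{S'S'}\big)\prod_{j\in S'}Wh_1(\lambda_j)^2\prod_{j\notin S'}\nu_j ,
\]
and all its terms are non-negative. Let $S$ index a maximal linearly independent set of columns of $Y_a$. For $S'\subseteq S$, the minor in the sum is a positive integer. Keeping only these terms, we get
\begin{equation}\label{eq:det}
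\det K\ge c^{-p}\prod_{j\in S}\big(Wh_1(\lambda_j)^2+\nu_j\big)\prod_{j\le p,\;j\notin S}\nu_j .
\end{equation}
It remains to compare each factor with the term $|\lambda_j\bar e_j|\log2\le|\lambda_j|/W$ of \eqref{eq:JK}. The private rows with exponents $\pm1$ give
\[
\sqrt{\nu_j}\ge h_1(|\lambda_j|)\ge2^{|\lambda_j|/2}\log2 ,
\]
where the second inequality is $\sinh u\ge u$ for $u\ge0$. Since $W\ge16$,
\begin{equation}\label{eq:tail}
\tfrac12\log\nu_j-|\lambda_j|/W\ge-1+|\lambda_j|/6 .
\end{equation}
We also have
\begin{equation}\label{eq:bulk}
\tfrac12\log\big(Wh_1(\lambda_j)^2+\nu_j\big)-|\lambda_j|/W\ge\tfrac12\log W-c\log\log W .
\end{equation}
If $|\lambda_j|\ge3\log W$, this follows from \eqref{eq:tail}. Otherwise, it follows from $h_1(\lambda_j)\ge1/(2+2|\lambda_j|)$. Insert \eqref{eq:det} into \eqref{eq:JK}, and use \eqref{eq:bulk} for $j\in S$, \eqref{eq:tail} for the other main features, and $f_j\ge0$. This proves \eqref{eq:no}.
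\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $\eta=\delta/3$, take $B$ from Lemma~\ref{lem:rank}, and set $M=c_B$. For $\alpha\le1/(16M)$, let $W=\lfloor1/(M\alpha)\rfloor$. The datasets of Lemma~\ref{lem:embed} are then $\alpha$-conditioned, and $\log\frac1\alpha\le\log(2MW)$.

Suppose that an algorithm as in the statement exists. Given a 3SAT formula, apply the two lemmas and run the algorithm to obtain $\lambda$. Compute the rank of the integer matrix $Y_{a(\lambda)}$, and accept if it is less than $(1-\eta)p$.

An unsatisfiable formula is accepted with probability at most $0.1$. For a satisfiable formula, the reduction and the algorithm both succeed with probability at least $0.9\cdot\frac23=0.6$. In that case \eqref{eq:yes} and \eqref{eq:no} give
\[
\frac{\rank Y_{a(\lambda)}}p\le\eta+(1-\delta)\frac{\log(2MW)}{\log W}+\frac{4M\log\log W}{\log W}.
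\]
As $\alpha\to0$, the right-hand side tends to $1-2\eta$. It is therefore less than $1-\eta$ for all $\alpha$ up to some $\alpha_0$ that depends only on $\delta$, and the formula is accepted. Repeating the test places 3SAT in $\mathrm{BPP}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

\begin{proof}
We use the notation of Appendix~\ref{app:gadget}. The exponents $-1,0,1$ correspond to the entries $0,1,3$. For a main feature $j$, let
\[
u_j=h_1(\lambda_j)\beta_j,\qquad v_j=-h_{-1}(\lambda_j)\beta_j=2^{-\lambda_j}u_j .
\]
As $\lambda_j$ and $\beta_j$ vary, $(u_j,v_j)$ ranges over all pairs with $\sgn u_j=\sgn v_j$.

Given a 3SAT formula, create a main feature $0$, two main features $i$ and $i'$ for each variable, and one main feature $\gamma$ for each clause. Write $w_i=u_i+u_0$, and consider the linear equations
\[
v_i=w_i+u_0,\qquad u_{i'}=u_0,\qquad v_{i'}=w_i+2u_0,\qquad u_\gamma=u_0,\qquad v_\gamma=3u_0+\sum\pm w_i .
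\]
The last sum is over the three literals of $\gamma$, with a minus sign for negated variables. The dataset consists of one gadget for each equation and one row with all exponents $0$. Because of this row, $\Sigma(\lambda)$ is singular exactly when $\tilde H$ has a nonzero kernel vector. By (G2), this happens exactly when the equations have a solution $\beta\neq0$.

Consider such a solution. If $u_0=0$, then $u_{i'}=u_\gamma=0$. Hence $v_{i'}=0$, which gives $w_i=u_i=0$ and so $\beta=0$, a contradiction. We may therefore scale to $u_0=1$. The numbers $u_i=w_i-1$ and $v_i=w_i+1$ have the same sign, so $|w_i|>1$. As $v_\gamma>0$, the three terms $\pm w_i$ of a clause cannot all be negative. Setting variable $i$ to true when $w_i>0$ thus satisfies the formula.

Conversely, given a satisfying assignment, take $u_0=v_0=1$, and let $w_i=3/2$ for true variables and $w_i=-3/2$ for false ones. The equations determine all the other pairs $(u_j,v_j)$, and each satisfies $u_jv_j>0$. With $\lambda_j=\log_2(u_j/v_j)$ for the main features, $\Sigma(\lambda)$ is singular, and so $J(\lambda)=-\infty$.
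\end{proof}

\end{document}
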